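# Max-Density Mean Alignment: Global Linear Convergence and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral features computed on different datasets are defined only up to orthogonal transformations. GraphVec (Feng and Fan, 2026) aligns them by a Procrustes iteration that increases the kernel density of the dataset means. Its convergence theorem needs a large proximal parameter and shows that accumulation points are stationary. We prove that, for every positive proximal parameter, the iteration is monotone and the whole sequence converges. In dimension at least three, the limit is a global maximizer for almost every input, and it is approached at an explicit linear rate that does not depend on the dimension or the number of datasets. The dimension threshold is sharp. In the plane we construct a smooth distribution of means on which the algorithm fails, for all proximal parameters at once, with probability tending to one. The construction also shows that the synchronization theorem for self-attention on the circle does not extend to vectors of unequal length.

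## 1 Introduction

A graph model trained on several domains needs node features that are comparable across datasets. GraphVec [1] uses spectral embeddings for this purpose. It resolves their orthogonal ambiguity by transforming the $M$ dataset means $\mu_1,\dots,\mu_M\in\mathbb R^d$ so as to maximize their total Gaussian density. The algorithm has a kernel parameter $\gamma>0$ and a proximal parameter $\eta>0$. With $\nu=\max_i\|\mu_i\|$, Theorem 3.1 of [1] assumes
$$\eta>4\gamma\nu^4M^{3/2}+\nu^2M. \tag{1}$$
It concludes that the objective is non-decreasing, that the steps tend to zero, and that accumulation points are stationary.

That theorem leaves three questions open. First, is (1) needed? Second, do the iterates converge, and how fast? Third, does the algorithm actually align the means? Stationarity does not settle the last question, since two opposite means are already stationary.

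We answer all three. Our contributions are the following.

- We remove (1) and prove convergence of the whole sequence (Theorem 3.1).
- We characterize the runs that converge to a global maximizer and bound their rate from both sides (Theorem 3.2).
- We prove global optimality for almost every input when $d\ge3$, and when $d=2$ and $\gamma\nu^2\le1/6$ (Theorem 3.3).
- We show that for $d=2$ the algorithm can fail with overwhelming probability on independent samples from a smooth density (Theorem 3.4).

## 2 Related Work

**Synchronization on spheres.** For means of equal length, the objective is the self-attention energy of Geshkovski et al. [2]. Markdahl et al. [3] proved almost global consensus for a large class of flows when $d\ge3$. We use their instability argument in the form given by Criscitiello et al. [4]. In discrete time, Thunberg and Sidorenko [5] treat constant weights with a sufficiently dominant diagonal, and Altafini [6] studies the equilibria of softmax attention. Convergence from a hemisphere is known for attention flows [2, 7]. The iteration studied here has state-dependent weights and no step restriction, and it can be discontinuous.

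**Synchronization on the circle.** Stable twisted states exist on ring graphs [8] and for specially designed interactions on the complete graph [4]. For the exponential interaction, Polyanskiy, Rigollet and Yao [9] proved almost global synchronization at every positive temperature. Our counterexample keeps the Gaussian kernel and the complete graph. It uses the lengths of the vectors to make them interact like a ring.

**Tools.** Maximizing a convex function by repeated linearization is the generalized power method [10]. We obtain convergence of the iterates as in [11], and saddle avoidance as in [12, 13]. The rate comes from Birkhoff's theorem [14], whose use for consensus is explained in [15].

## 3 Methodology

### 3.1 Mean Alignment: Problem Setup

Let $d\ge2$. The problem is to maximize, over orthogonal $d\times d$ matrices $R=(R_1,\dots,R_M)$,
$$L(R)=\sum_{i,j=1}^M\exp\big(-\gamma\|R_i\mu_i-R_j\mu_j\|^2\big).$$

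**Algorithm 1 (from [1]).** Start at $R_i^{(0)}=I$. Given the current iterate $R$, form for every $i$
$$H_i=\sum_j e^{-\gamma\|R_i\mu_i-R_j\mu_j\|^2}R_j\mu_j\mu_i^\top+\eta R_i .$$
Compute an SVD $H_i=U_iS_iV_i^\top$ and set $R_i^+=U_iV_i^\top$.

Equivalently, $R_i^+$ is an orthogonal maximizer of $\langle H_i,\cdot\rangle$. A *run* is any sequence obtained in this way, with ties broken arbitrarily.

A zero mean does not affect the other updates, so we assume that all means are nonzero. Write
$$r_i=\|\mu_i\|,\qquad \nu_0=\min_i r_i,\qquad x_i=R_i\mu_i/r_i .$$
Termwise, $L\le L^\star:=\sum_{i,j}e^{-\gamma(r_i-r_j)^2}$. Equality holds exactly when $x_1=\dots=x_M$, and we call such configurations *aligned*. The maximizers are therefore easy to describe, and the issue is whether Algorithm 1 finds one. A run *succeeds* if it converges to a global maximizer.

### 3.2 Convergence for Every Proximal Parameter

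**Theorem 3.1 (Unconditional convergence).** *For all $\gamma,\eta>0$, every run satisfies*
$$L(R^{(t+1)})-L(R^{(t)})\ge2\gamma\eta\sum_i\|R_i^{(t+1)}-R_i^{(t)}\|_F^2. \tag{2}$$
*Moreover, $\sum_t\|R^{(t+1)}-R^{(t)}\|_F<\infty$, and $R^{(t)}$ converges to a stationary point.*

### 3.3 Linear Convergence to a Global Maximizer

Let $\sigma_t$ be the distance from the origin to the convex hull of $x_1^{(t)},\dots,x_M^{(t)}$. Put
$$\Delta=8\gamma\nu^2+2\log(1+2\eta/\nu_0^2),\qquad \kappa=\tanh(\Delta/4)<1 .$$

**Theorem 3.2 (Criterion and rate).** *A run succeeds if and only if $\sigma_s>0$ for some $s$. In that case the common limit direction $z$ satisfies*
$$\max_i\|x_i^{(t)}-z\|\le\frac{4\Delta}{\sigma_s}\,\kappa^{\,t-s-1}\qquad(t>s). \tag{3}$$
*Also $\|R^{(t)}-R^{(\infty)}\|_F=O(\kappa^t)$ and $L^\star-L(R^{(t)})=O(\kappa^{2t})$. Unless the limit is reached in finitely many steps,*
$$\liminf_{t\to\infty}\ \max_i\|x_i^{(t)}-z\|^{1/t}\ge\frac{2\eta}{2\eta+M\nu^2}. \tag{4}$$

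We note three consequences.

- Every linearly independent input has $\sigma_0>0$, so (3) holds from the first step. Linear independence is generic for the pretraining sizes in [1], where $M\le5$ and $d=32$.
- Under (1), the lower bound (4) exceeds $2/3$. In contrast, $\kappa\le2\gamma\nu^2+\eta/\nu_0^2$. The exact spectral features of [1] have $\nu\le1$, because their kernel matrices have unit diagonal. At the default $\gamma=0.01$, the rate is therefore at most $0.02+\eta/\nu_0^2$. Condition (1) excludes this fast regime.
- For $M=2$ and equal lengths, $\kappa$ tends to the lower bound (4) as $\gamma\to0$.

### 3.4 The Dimension Threshold for Global Optimality

**Theorem 3.3 (Generic success).** *Fix $M$ and $\gamma,\eta>0$. The inputs for which some run fails form a closed subset of $(\mathbb R^d\setminus\{0\})^M$. If $d\ge3$, this set has Lebesgue measure zero. If $d=2$, its intersection with $\{\gamma\nu^2\le1/6\}$ has measure zero.*

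**Theorem 3.4 (Failure in the plane).** *Let $d=2$ and $\gamma>0$. There are a smooth, compactly supported probability density on $\mathbb R^2$ and a constant $c_0>0$ with the following property. For every $M$, if $\mu_1,\dots,\mu_M$ are independent samples from this density, then with probability at least $1-14e^{-c_0M}$ there are indices $p,q$ such that*
$$\angle\big(R_p^{(t)}\mu_p,\ R_q^{(t)}\mu_q\big)>160^\circ\qquad\text{for all }t\ge0\text{ and all }\eta>0 .$$

Consequently, for any fixed $\gamma,\eta>0$, **Algorithm 1 succeeds on almost every input of every size if and only if $d\ge3$.** The obstruction is a configuration of seven weighted points on concentric circles that is a strict local maximum, modulo rotation, without being aligned (Lemma E.1).

## 4 Conclusions

Max-density mean alignment needs no lower bound on its proximal parameter, and for $d\ge3$ it generically converges linearly to a global maximizer. In the plane it can fail for every value of that parameter. Two limitations remain. When $\sigma_0=0$, we do not bound the first time at which $\sigma_s>0$. Also, the planar example uses very large values of $\gamma\nu^2$ and $M$, and we do not determine the smallest values at which failure occurs.

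## A Notations and a Closed Form of Algorithm 1

Write $[v]=v/\|v\|$. For $x\in(\mathbb R^d)^M$, put $b_i=e^{-\gamma r_i^2}$ and
$$E(x)=\sum_{i,j}b_ib_je^{2\gamma r_ir_j\langle x_i,x_j\rangle},\qquad B_{ij}=r_ir_jb_ib_je^{2\gamma r_ir_j\langle x_i,x_j\rangle},$$
$$g_i=\sum_jB_{ij}x_j,\qquad a_i=\langle g_i,x_i\rangle .$$
Then $\nabla_iE=4\gamma g_i$. On $\mathcal S=(\mathbb S^{d-1})^M$ we have $E=L$, $B_{ii}=r_i^2$, $0<B_{ij}\le\nu^2$, and
$$H_i=(g_ix_i^\top+\eta I)R_i .$$
A point is stationary exactly when $g_i=a_ix_i$ for all $i$.

**Lemma A.1.** *The function $E$ is convex on $(\mathbb R^d)^M$. The same holds with arbitrary positive coefficients $b_i$.*

*Proof.* Let $K(x',x)=\sum_{i,j}b_ib_je^{2\gamma r_ir_j\langle x_i',x_j\rangle}$. The kernel $e^{2\gamma\langle y,y'\rangle}$ is positive semidefinite, so $E(x')+E(x)\ge2K(x',x)$. The function $K(\cdot,x)$ is convex, and at $x$ it has value $E(x)$ and gradient $\frac12\nabla E(x)$. Hence $E(x')\ge E(x)+\langle\nabla E(x),x'-x\rangle$ for all $x,x'$. ∎

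**Lemma A.2.** *Each block is updated in one of two ways.*

- *Rotation: $a_i\ge-\eta$, $x_i^+=[g_i+2\eta x_i]$, and $\|R_i^+-R_i\|_F=\sqrt2\,\|x_i^+-x_i\|$.*
- *Reflection: $a_i\le-\eta$ and $x_i^+=[g_i]$.*

*Proof.* Drop the index. We have $R^+=QR$, where $Q$ is an orthogonal polar factor of $gx^\top+\eta I$. Write $g=ax+be$ with a unit vector $e\perp x$. The matrix acts as $\begin{pmatrix}a+\eta&0\\ b&\eta\end{pmatrix}$ on $\operatorname{span}(x,e)$ and as $\eta I$ on the orthogonal complement.

If $a\ne-\eta$, then $Q$ is unique, is the identity on the complement, and has determinant $\operatorname{sign}(a+\eta)$. Write $Qx=x\cos\phi+e\sin\phi$. A rotation maximizes $(a+2\eta)\cos\phi+b\sin\phi$, and a reflection maximizes $a\cos\phi+b\sin\phi$. This gives both formulas. For a rotation, $\|Q-I\|_F^2=4(1-\cos\phi)=2\|x^+-x\|^2$.

If $a=-\eta$, the matrix has rank $d-1$ and so has exactly two polar factors. They are the limits of the two cases above. ∎

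For $J\subseteq\{1,\dots,M\}$ define
$$h^J_i=g_i+2\eta\mathbf 1_{i\notin J}\,x_i,\qquad T_J(x)_i=[h_i^J],$$
on the open set where all $h_i^J\ne0$. Each step of a run applies some $T_J$.

A reflection has $\langle x_i^+,x_i\rangle<0$. Therefore **a convergent run eventually uses only $T:=T_\emptyset$, and its limit satisfies $a_i\ge-\eta$ for all $i$.**

Consider a stationary point with all $a_i\ge-\eta$. It is fixed by $T$, and $T$ is smooth nearby. Let $P$ be the tangent projection and let $\Lambda$ multiply block $i$ by $a_i+2\eta>0$. On the tangent space,
$$DT=\Lambda^{-1}(P\,Dg+2\eta I)=I+(4\gamma\Lambda)^{-1}\operatorname{Hess}_{\mathcal S}E . \tag{5}$$

## B Proof for Theorem 3.1

Optimality of $R_i^+$ gives $\langle H_i,R_i^+-R_i\rangle\ge0$. By orthogonality, this reads
$$\langle g_i,x_i^+-x_i\rangle\ge\tfrac\eta2\|R_i^+-R_i\|_F^2 .$$
Summing over $i$ and applying Lemma A.1 proves (2).

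The $i$-th block of the Riemannian gradient of $L$ is $4\gamma\operatorname{skew}(g_ix_i^\top)R_i$. Since $H_i(R_i^+)^\top$ is symmetric,
$$\operatorname{skew}(g_ix_i^\top)=\operatorname{skew}\big(H_i(R_i-R_i^+)^\top\big).$$
Using $\|H_i\|_2\le M\nu^2+\eta$, we obtain
$$\|\operatorname{grad}L(R)\|_F\le4\gamma(M\nu^2+\eta)\|R^+-R\|_F . \tag{6}$$

Let $\ell=\lim_tL(R^{(t)})$ and $e_t=\ell-L(R^{(t)})$. If some $e_t$ vanishes, (2) shows that the run is constant from then on.

Otherwise we use the Łojasiewicz inequality for the analytic function $L$ on a compact analytic manifold. It gives $\vartheta\in(0,1)$ and $C$ such that $|L-\ell|^\vartheta\le C\|\operatorname{grad}L\|_F$ wherever $|L-\ell|$ is small. By concavity, (2) and (6), there is $c>0$ such that for large $t$
$$e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\ge(1-\vartheta)e_t^{-\vartheta}(e_t-e_{t+1})\ge c\,\|R^{(t+1)}-R^{(t)}\|_F .$$
The left side telescopes, so the run has finite length and converges. In both cases the limit is stationary by (6). ∎

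## C Proof for Theorem 3.2

A successful run has $\sigma_t\to1$. For the converse, shift time so that $s=0$.

**Upper bound.** For positive row vectors, let $d_H(p,q)=\max_{k,l}\log\frac{p_kq_l}{p_lq_k}$. Birkhoff's theorem [14] states that if the rows of a positive matrix $A$ are pairwise within $d_H$-distance $\Delta$, then
$$d_H(pA,qA)\le\tanh(\Delta/4)\,d_H(p,q).$$

By Lemma A.2, $x_i^{(t+1)}=\sum_k(A_t)_{ik}x_k^{(t)}$, where $A_t$ is a positive row scaling of $B+2\eta\operatorname{diag}(\mathbf 1_{i\notin J})$. With $y_i=r_ix_i$,
$$\log\frac{B_{ik}B_{jl}}{B_{il}B_{jk}}=2\gamma\langle y_i-y_j,y_k-y_l\rangle\le8\gamma\nu^2 .$$
The diagonal term multiplies each entry of $B$ by a factor in $[1,1+2\eta/\nu_0^2]$. So the rows of $A_t$ are pairwise within $\Delta$. By Birkhoff's theorem, the rows of $A_{t-1}\cdots A_0$ are pairwise within $D_t:=\Delta\kappa^{t-1}$.

Normalize these rows to probability vectors $q_1^{(t)},\dots,q_M^{(t)}$. For probability vectors, $d_H(p,q)\le D$ implies $q_k\ge e^{-D}p_k$ for all $k$, and hence $\|p-q\|_1\le2D$. Each $q_i^{(t+1)}$ is a convex combination of the $q_j^{(t)}$. Their convex hulls are therefore nested and shrink to a single probability vector $p$, with $\|q_i^{(t)}-p\|_1\le2D_t$.

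Put $Z=\sum_kp_kx_k^{(0)}$, so that $\|Z\|\ge\sigma_0$. We have $x_i^{(t)}=[\sum_kq_{ik}^{(t)}x_k^{(0)}]$. The inequality $\|[v]-[Z]\|\le2\|v-Z\|/\|Z\|$ now gives (3) with $z=[Z]$.

Eventually all steps are rotations. Summing the norm identity in Lemma A.2 gives the bound on $R^{(t)}$. The bound on $L$ follows from $L^\star-L\le\gamma\sum_{i,j}r_ir_j\|x_i-x_j\|^2$.

**Lower bound.** At the limit, $Dg$ is symmetric and positive semidefinite by Lemma A.1, and $a_i\le M\nu^2$. By (5), $DT$ is self-adjoint for the inner product weighted by $\Lambda$, and its eigenvalues are at least $\lambda=2\eta/(2\eta+M\nu^2)$. Hence
$$\|x^{(t+1)}-x^{(\infty)}\|_\Lambda\ge(\lambda-o(1))\,\|x^{(t)}-x^{(\infty)}\|_\Lambda ,$$
which gives (4). ∎

## D Proof for Theorem 3.3

### D.1 Main Proof

Take a convergent sequence of inputs, each with a failing run. By compactness, a subsequence of these runs converges at every time $t$. The limit is a run for the limiting input, because limits of maximizers are maximizers. By Theorem 3.2, failure means $\sigma_t=0$ for all $t$, and this condition passes to the limit. So the failure set is closed.

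By Fubini's theorem, it now suffices to fix pairwise distinct lengths $r_i$ and show that the failing initial directions form a null subset of $\mathcal S$. If $d=2$, we assume $\gamma\nu^2\le1/6$.

By Theorem 3.1 and Appendix A, a failing run eventually follows $T$ and converges to a non-aligned stationary point with all $a_i\ge-\eta$. By Lemma D.1 and (5), $DT$ has an eigenvalue greater than one there.

We use the center-stable manifold theorem for maps that need not be invertible ([16, Theorem 5.1], as stated in [13, Theorem 5]). If the differential of a $C^1$ map at a fixed point has an eigenvalue of modulus greater than one, then the point has a neighborhood such that the orbits staying in it forever lie in a null set.

Countably many such neighborhoods cover all the possible limits. Hence there is one null set $\mathcal N$ that every failing run enters. The initial point of such a run lies in $T_{J_1}^{-1}\cdots T_{J_n}^{-1}(\mathcal N)$ for some finite sequence $J_1,\dots,J_n$. There are countably many such sets, and each is null by Lemma D.2. ∎

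### D.2 Supporting Lemmas and Their Proofs

**Lemma D.1.** *Suppose $d\ge3$, or $d=2$ and $\gamma\nu^2\le1/6$. Then every stationary point with $\operatorname{Hess}_{\mathcal S}E\preceq0$ is aligned.*

*Proof.* The test directions below, and the case $d\ge3$, come from [3, 4].

Let $c_{ij}=\langle x_i,x_j\rangle$. Along a geodesic with velocity $v$,
$$c_{ij}''=2\langle v_i,v_j\rangle-c_{ij}(\|v_i\|^2+\|v_j\|^2).$$
Take $v_i=(I-x_ix_i^\top)e_k$ and sum over an orthonormal basis $e_1,\dots,e_d$. The sum of the $c_{ij}''$ is $2(1-c_{ij})(d-2-c_{ij})$. Each term of $E$ is a convex function of $c_{ij}$ with derivative $2\gamma B_{ij}$. The hypothesis therefore gives
$$\sum_{i,j}B_{ij}(1-c_{ij})(d-2-c_{ij})\le0. \tag{7}$$
For $d\ge3$, this forces every $c_{ij}=1$.

Now let $d=2$. Write $B_{ij}=w_iw_je^{\beta_{ij}c_{ij}}$, where $w_i=r_ib_i$ and $\beta_{ij}=2\gamma r_ir_j\le1/3$. Put $W=\sum_iw_i$ and $u=\sum_iw_ix_i$.

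For $|c|\le1$ and $0\le\beta\le1/3$, we have $c(1-c)(e^{\beta c}-1)\le2\beta c^2$, and so $c(1-c)e^{\beta c}\le c-c^2/3$. Thus (7) yields
$$0\le\|u\|^2-\tfrac13\Big\|\sum_iw_ix_ix_i^\top\Big\|_F^2\le\|u\|^2-W^2/6 .$$
In particular $\|u\|>0.4\,W$. Since $\|g_i/w_i-u\|\le(e^{1/3}-1)W<0.4\,W$, we get $\langle g_i,u\rangle>0$ for all $i$.

Testing the Hessian on block $i$ alone and using $Dg\succeq0$ shows that $a_i\ge0$. As $g_i=a_ix_i$, all the $x_i$ lie in the open half-plane determined by $u$. Let $x_i$ have the smallest angle $\theta_i$ in that half-plane. Stationarity says $\sum_jB_{ij}\sin(\theta_j-\theta_i)=0$, which forces all the angles to agree. ∎

**Lemma D.2.** *If the $r_i$ are pairwise distinct, preimages of null sets under each $T_J$ are null.*

*Proof.* Write $h=h^J$. Let $\mathcal D(x)$ be the determinant of the linear map
$$(v,\tau)\mapsto\big((Dh(x)v)_i-\tau_ih_i(x),\ \langle x_i,v_i\rangle\big)_{i\le M}$$
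on $(\mathbb R^d)^M\times\mathbb R^M$. This function is analytic on all of the connected manifold $\mathcal S$. Wherever $T_J$ is defined and $\mathcal D\ne0$, the differential of $T_J$ is injective.

We evaluate $\mathcal D$ at an aligned point $(z,\dots,z)$. A kernel element has all $v_i\perp z$, so
$$(Dh\,v)_i=\sum_jB_{ij}v_j+2\eta\mathbf 1_{i\notin J}v_i\ \perp\ z .$$
Each $h_i$ is a positive multiple of $z$, so $\tau=0$. The matrix $B_{ij}=r_ir_je^{-\gamma(r_i-r_j)^2}$ is positive definite, because the Gaussian kernel is strictly positive definite. So $v=0$ as well.

Thus $\mathcal D\not\equiv0$, and its zero set is null. Outside that set $T_J$ is a local diffeomorphism, and the claim follows. ∎

## E Proof for Theorem 3.4

### E.1 Main Proof

Replacing $(\mu_i,\gamma,\eta)$ by $(\sqrt{2\gamma}\,\mu_i,\frac12,2\gamma\eta)$ multiplies every $H_i$ by $2\gamma$. We may therefore take $\gamma=\frac12$.

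Lemma E.1 below provides radii $\rho_i$, proportions $m_i$ and angles $\alpha_i$, for $i=1,\dots,7$. We show that this configuration traps the algorithm uniformly in $M$ and $\eta$.

**The reference configuration.** Put
$$\bar B_{ij}=\rho_i\rho_j\,e^{-(\rho_i^2+\rho_j^2)/2+\rho_i\rho_j\cos(\alpha_j-\alpha_i)},$$
$$s_{ij}=\bar B_{ij}\big(\cos(\alpha_j-\alpha_i)-\rho_i\rho_j\sin^2(\alpha_j-\alpha_i)\big),$$
$$S_i=\sum_jm_js_{ij},\qquad A_i=\sum_jm_j\bar B_{ij}\cos(\alpha_j-\alpha_i).$$
The lemma says that $\sum_jm_j\bar B_{ij}\sin(\alpha_j-\alpha_i)=0$ for each $i$, and that
$$Q(u)=\sum_{i<j}m_im_js_{ij}(u_i-u_j)^2>0\quad\text{for all nonconstant }u\in\mathbb R^7 .$$
Taking $u$ to be a coordinate vector and using $s_{ii}>0$ gives $0<S_i\le A_i$.

Now apply Lemma A.1 to the seven points, with coefficients $m_ie^{-\rho_i^2/2}$. Along the angles $\alpha+tu$, the second derivative of this convex function at $t=0$ is $-2Q(u)$. It is also at least $\langle\nabla E,\ddot x\rangle=-2\sum_im_iA_iu_i^2$. Hence
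$$Q(u)\le\sum_im_iA_iu_i^2 . \tag{8}$$

**A uniform linearization.** Suppose the $M$ means fall into groups $G_1,\dots,G_7$ with
$$\big||G_i|/M-m_i\big|\le\delta,\qquad |r_p-\rho_i|\le\delta\quad(p\in G_i), \tag{9}$$
where $\delta$ is smaller than every $m_i$ and $\rho_i$. For $p\in G_i$, write the current angle of $x_p$ as $\theta_p=\alpha_i+v_p$. Let $\bar v_i$ be the average of $v$ over $G_i$, and let $\omega=\max_pv_p-\min_pv_p$. Put
$$\lambda_i=A_i+2\eta/M,\qquad h=(1+\eta/M)^{-1}.$$
Then $h\lambda_i$ lies between $A_i$ and $2$. All constants below depend only on the reference configuration.

For small $\delta$ and $\omega$ we have $a_p/M=A_i+O(\delta+\omega)>0$. By Lemma A.2 the step is a rotation, and
$$v_p^+=v_p+\arctan\frac{M^{-1}\sum_qB_{pq}\sin(\theta_q-\theta_p)}{a_p/M+2\eta/M}.$$
By stationarity of the reference configuration, the numerator is $\sum_jm_js_{ij}(\bar v_j-v_p)+O(\delta+\omega^2)$. The denominator is $\lambda_i+O(\delta+\omega)$. Therefore
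$$v_p^+=v_p+\lambda_i^{-1}\sum_jm_js_{ij}(\bar v_j-v_p)+O\big(h(\delta+\omega^2)\big). \tag{10}$$

**Contraction.** Let $\mathbf Q$ be the matrix of $Q$. On the group averages, the linear part of (10) is $I-\operatorname{diag}(m_i\lambda_i)^{-1}\mathbf Q$. This matrix fixes constants and is self-adjoint for the weights $m_i\lambda_i$. Its eigenvalues are nonnegative by (8). Define
$$|u|_*^2=\min_{\zeta\in\mathbb R}\ \sum_im_ih\lambda_i(u_i-\zeta)^2 .$$
We have $Q(u)\ge c|u|_*^2$ for a constant $c>0$, so the matrix contracts $|\cdot|_*$ by the factor $1-ch$.

On the deviations $v_p-\bar v_i$, the linear part of (10) is multiplication by $1-S_i/\lambda_i$. After decreasing $c$, we may assume that $c\le1$ and that this factor lies in $[0,1-ch]$.

The seminorm $N(v)=|\bar v|_*+\max_i\max_{p\in G_i}|v_p-\bar v_i|$ is comparable to $\omega$, uniformly in $M$ and $\eta$. We have shown that, for small $\delta$ and $N(v)$,
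$$N(v^+)\le(1-ch)N(v)+Ch\big(\delta+N(v)^2\big).$$
Choose a small $\varepsilon\le c/(2C)$ such that $N\le\varepsilon$ implies $\omega<1^\circ$. Then choose a small $\delta\le c\varepsilon/(2C)$ such that $\max_p|v_p|\le\delta$ implies $N\le\varepsilon$.

With these choices, $\{N\le\varepsilon\}$ is invariant for all $M$ and $\eta$. On this set, every member of $G_1$ makes an angle greater than $160^\circ$ with every member of $G_3$.

**The density.** Take a mixture, with weights $m_i$, of smooth densities supported in the polar boxes $\{|r-\rho_i|\le\delta,\ |\theta-\alpha_i|\le\delta\}$. Group the samples by mixture component. By Hoeffding's inequality, (9) holds with probability at least $1-14e^{-2\delta^2M}$. On that event the run starts in $\{N\le\varepsilon\}$ and stays there. ∎

### E.2 Supporting Lemma and Its Proof

**Lemma E.1.** *There are radii $\rho_1,\dots,\rho_7>0$ and proportions $m_i>0$ with $\sum_im_i=1$ such that*
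$$F(\theta)=\sum_{i<j}m_im_j\exp\Big(-\tfrac12\big|\rho_ie^{\mathrm i\theta_i}-\rho_je^{\mathrm i\theta_j}\big|^2\Big)$$
*has a critical point $\alpha$ whose Hessian is negative definite modulo common rotations, with $|\alpha_3-\alpha_1-170^\circ|<1^\circ$.*

*Proof.* Take $m_i$ proportional to $w_ie^{\rho_i^2/2}/\rho_i$, with $w_i>0$ chosen below. Up to a positive factor,
$$F=\sum_{i<j}\frac{w_iw_j}{\beta_{ij}}\,e^{\beta_{ij}\cos(\theta_j-\theta_i)},\qquad\beta_{ij}=\rho_i\rho_j .$$
As a function of its angle difference $\phi$, the term of the pair $ij$ has first and second derivatives
$$-w_iw_je^{\beta_{ij}\cos\phi}\sin\phi,\qquad -w_iw_je^{\beta_{ij}\cos\phi}(\cos\phi-\beta_{ij}\sin^2\phi). \tag{11}$$
Set
$$k=\frac{e^{-10\cos14^\circ}}{\sin14^\circ}<10^{-3},\qquad\tau=k\sin4^\circ .$$
For a large parameter $n$, choose the following radii, weights and reference angles.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
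|---|---|---|---|---|---|---|---|
| $\rho_i$ | $n^4$ | $n^{-5}$ | $n^2$ | $n^{-3}$ | $10n^3$ | $n^{-1}$ | $1$ |
| $w_i$ | $\frac{n(1-\tau)}{\sin85^\circ}$ | $\frac1n$ | $\frac n{\sin85^\circ}$ | $\frac1n$ | $nk$ | $1$ | $\frac{1-\tau}{\sin89^\circ}$ |
| $\theta_i^\ast$ | $0^\circ$ | $85^\circ$ | $170^\circ$ | $255^\circ$ | $269^\circ$ | $269^\circ$ | $0^\circ$ |

**Step 1: the limiting interactions.** Work in a small fixed neighborhood of $\theta^\ast$ and let $n\to\infty$. The 21 pairs fall into five classes.

- Pairs $13,14,15,16,35,36,37,57$ have $\beta_{ij}\ge n$ and a negative cosine bounded away from zero. All parameters grow at most polynomially in $n$, so the derivatives (11) tend to zero uniformly.
- Pairs $24,26,27,46,47$ have $\beta_{ij}\le1$ and $w_iw_j=O(1/n)$. Their derivatives also tend to zero uniformly.
- Pairs $12,23,34,25,67$ have $\beta_{ij}\to0$ and constant $w_iw_j$. Their derivatives tend to those of $w_iw_j\cos\phi$.
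- Pair $45$ has $\beta_{45}=10$ and $w_4w_5=k$.
- Pairs $56$ and $17$ have $\beta_{56}=10n^2$ and $\beta_{17}=n^4$, with $w_iw_j$ of order $n$. We call these two pairs *stiff*.

Fix $\theta_1=0$ and use the coordinates
$$u=(\theta_2,\theta_3,\theta_4,\theta_5),\qquad \xi=(\theta_6-\theta_5,\ \theta_7).$$
Let $\Phi_n(u,\xi)$ be the sum of the 19 non-stiff terms. Its first and second derivatives converge uniformly to those of a smooth function $\Phi$, where
$$\begin{aligned}\Phi(u,0)={}&\frac{(1-\tau)\cos\theta_2+\cos(\theta_3-\theta_2)+\cos(\theta_4-\theta_3)}{\sin85^\circ}+\frac k{10}e^{10\cos(\theta_5-\theta_4)}\\&+k\cos(\theta_5-\theta_2)+\frac{1-\tau}{\sin89^\circ}\cos\theta_5 .\end{aligned}$$

**Step 2: the limit has a nondegenerate maximum.** At $u^\ast=(85^\circ,170^\circ,255^\circ,269^\circ)$, the four partial derivatives of $\Phi(\cdot,0)$ are
$$-(1-\tau)+1-\tau,\qquad-1+1,\qquad-1+1,\qquad-1+\tau+(1-\tau).$$
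All of them vanish. Minus the Hessian is the quadratic form
$$\begin{aligned}&\cot85^\circ\big[(1-\tau)v_2^2+(v_3-v_2)^2+(v_4-v_3)^2\big]+(\cot14^\circ-10\sin14^\circ)(v_5-v_4)^2\\&\qquad-k\cos4^\circ\,(v_5-v_2)^2-(1-\tau)\tan1^\circ\,v_5^2 .\end{aligned}$$
Let $D=v_2^2+(v_3-v_2)^2+(v_4-v_3)^2+(v_5-v_4)^2$. By Cauchy–Schwarz, $v_5^2\le4D$ and $(v_5-v_2)^2\le3D$. Furthermore,
$$(1-\tau)\cot85^\circ>0.087,\qquad\cot14^\circ-10\sin14^\circ>1,\qquad\tan1^\circ<0.018 .$$
The form is therefore at least $(0.087-0.003-0.072)D=0.012D$, so it is positive definite.

Fix a closed ball $U$ centered at $u^\ast$, of radius less than $1^\circ$, on which the Hessian of $\Phi(\cdot,0)$ is negative definite. Take it small enough that $U\times\{0\}$ lies inside the neighborhood of Step 1.

**Step 3: finite $n$.** Maximize $F$ over the compact set
$$u\in U,\qquad|\xi_1|\le\tfrac12\beta_{56}^{-1/2},\qquad|\xi_2|\le\tfrac12\beta_{17}^{-1/2}.$$
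Each stiff term depends on a single coordinate $\xi_l$. On its interval, $\beta\cos\xi_l\ge\beta-1$ and $\beta\sin^2\xi_l\le1/4$. By (11), its second derivative tends to $-\infty$ uniformly. At the two endpoints, its first derivative points inward and tends to infinity in absolute value. The derivatives of $\Phi_n$ stay bounded, so for large $n$ no maximizer lies on a $\xi$-face.

For $u\in\partial U$ and admissible $\xi$,
$$F(u,\xi)-F(u^\ast,\xi)=\Phi_n(u,\xi)-\Phi_n(u^\ast,\xi)\longrightarrow\Phi(u,0)-\Phi(u^\ast,0)<0$$
uniformly. So for large $n$ the maximum is attained at an interior point $\alpha$, which is critical.

At $\alpha$, the $u$-block of the Hessian is uniformly negative definite. The mixed block is bounded, and both eigenvalues of the $\xi$-block tend to $-\infty$. By the Schur complement criterion, the full Hessian is negative definite for large $n$. Fixing one such $n$ proves the lemma. ∎
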